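# Efficiency limits for regression analysis of binary networked data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The hybrid quadratic inference function of Zhou & Song (2016) weights residuals by a tuned sum of an adjacency matrix and a covariance matrix. We determine how much efficiency such sums can guarantee for autologistic binary responses. Efficiency is measured at a null regression effect, relative to estimating equations with the true covariance, in the worst case over covariate distributions. Our main setting is a square torus of $m$ nodes, with success probabilities one half and a common interaction ranging from zero to a fixed supercritical value. There the true adjacency matrix alone guarantees efficiency of order $m^{-1}$, the covariance matrix alone $m^{-7/8}$, and the hybrid $m^{-7/64}$. All three orders are exact. The last cannot be improved by adding weights of bounded range or boundedly many powers of the covariance matrix, but one product of the network Laplacian and the covariance matrix restores constant order. For general connected networks with unrestricted interactions, every fixed basis has worst-case efficiency zero or one, and we characterize the two cases.

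*Some key words*: Autologistic model; Basis matrix; Godambe information; Hybrid quadratic inference function; Ising model; Kantorovich inequality.

## 1. INTRODUCTION

Responses measured at the nodes of a network are usually dependent, and an efficient marginal regression weights them by their inverse covariance matrix (Liang & Zeger, 1986). Quadratic inference functions avoid the inversion by using a few basis matrices (Qu et al., 2000) or low powers of the covariance matrix (Qu & Lindsay, 2003). Zhou & Song (2016) joined these ideas. They read a basis matrix as a conditional independence graph, mixed it with the covariance matrix, and chose the mixture by Godambe information. Their theory gives the best estimator along the mixing path. It leaves open how far that estimator can be from the oracle, and how much a richer use of the same two ingredients could gain.

The question is most pressing for binary responses, which the method is meant to cover. For a Gaussian response, suitable weights on the nodes and edges of the conditional independence graph give full efficiency. Loh & Wainwright (2013) proved that the inverse covariance matrix of a binary response is likewise supported on the graph when separators are single nodes, and showed by example that this fails on a cycle; see also Lauritzen et al. (2021). A nonzero entry outside the graph need not, however, cost much efficiency. The Kantorovich bound (Bloomfield & Watson, 1975) gives the cost of one specified weight matrix, but does not say how good the best permitted matrix is. We know of no earlier matching bounds for these estimators on large binary lattices.

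We obtain such bounds, at a null regression effect, for the homogeneous attractive autologistic model on a square torus with success probabilities one half. When the interaction ranges over a bounded interval extending beyond its critical value, the worst-case efficiency of the hybrid has exact order $m^{-7/64}$. This exceeds the guarantee of either ingredient by a power of $m$. Allowing arbitrary weights between nodes within distance $r$, together with any polynomial of fixed degree in the covariance matrix, gives exactly the order $(r^2/m)^{7/64}$. Constant efficiency within this additive family therefore requires a range comparable to the diameter of the network. By contrast, we construct an inverse-free basis of three matrices, one of them a product, whose efficiency stays bounded away from zero.

We also treat general connected networks, where the interactions may be arbitrary. For a fixed basis there is then no useful approximation: either its span contains every inverse correlation matrix of the model, or its worst-case efficiency is zero.

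## 2. FRAMEWORK

### 2·1. *Model and extended scores*

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be independent and identically distributed, with $y_i\in\{0,1\}^m$ and $x_i$ an $m\times p$ matrix. The means satisfy $\operatorname{logit}\mu_{ij}=o_j+x_{ij}^{\rm T}\beta$, with known offsets $o_j$. Given $x_i$, the vector $\sigma=2y_i-1$ has the autologistic, or Ising, law (Besag, 1974)

$$
\operatorname{pr}(\sigma)\propto\exp\Big(\sum_j h_j\sigma_j+\sum_{jk\in G}\theta_{jk}\sigma_j\sigma_k\Big). \tag{1}
$$

The second sum is over the edges of a graph $G$, and the $h_j$ are determined by the means, as in Fitzmaurice & Laird (1993).

Throughout, the true coefficient is $\beta_0=0$. The covariance matrix $V$ is then common to all subjects, as Zhou & Song (2016) require. Write $A$ for its diagonal and $R=A^{-1/2}VA^{-1/2}$. We call the model *balanced* if all offsets vanish, so that $h=0$ and $V=R/4$. A *design* is a choice of $p$ and of a distribution for $x_i$ with $E(x_i^{\rm T}x_i)$ finite and nonsingular.

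Basis matrices $M_0=I,M_1,\ldots,M_K$ define an extended score with blocks

$$
\dot\mu_i^{\rm T}A^{-1/2}M_lA^{-1/2}(y_i-\mu_i)\qquad(l=0,\ldots,K).
$$

Its Godambe information $J(\mathcal M)$, computed with a generalized inverse if necessary, depends only on the span $\mathcal M$ of the basis. The oracle information is $J_0=E(\dot\mu_i^{\rm T}V^{-1}\dot\mu_i)$. Basis matrices involving $R$ are evaluated at its true value, which corresponds to letting $n\to\infty$ for each $m$.

In a balanced model, the hybrid score with adjacency matrix $\Pi$ and shrinkage coefficient $\gamma\in[0,1]$ has span

$$
\mathcal H_\gamma=\operatorname{span}\{I,\;16\gamma\Pi+(1-\gamma)R\}.
$$

The tuning rule of Zhou & Song (2016) targets the value of $\gamma$ that minimizes $\operatorname{tr}\{J(\mathcal H_\gamma)^{-1}\}$.

### 2·2. *Worst-case efficiency*

Let $\operatorname{eff}(\mathcal M,R)$ be the infimum, over designs, of the smallest eigenvalue of $J_0^{-1}J(\mathcal M)$. The quadratic inference function adapts its combination of basis matrices to the design. The following minimax form of the Kantorovich bound shows that this adaptation does not help in the worst case.

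LEMMA 1. *Let $\mathcal M$ contain $I$ and be closed under transposition. Let $\kappa$ be the least condition number of $R^{1/2}MR^{1/2}$ over symmetric positive-definite $M\in\mathcal M$. Then*

$$
\operatorname{eff}(\mathcal M,R)=\frac{4\kappa}{(1+\kappa)^2}\in[\kappa^{-1},4\kappa^{-1}].
$$

*The infimum is unchanged if $p=1$ and $x_i$ is restricted to be normal with nonsingular covariance matrix.*

Proofs of all the lemmas and theorems are in the Appendix.

## 3. MAIN RESULTS

### 3·1. *Additive hybrids on a lattice*

In §§ 3·1 and 3·2, $G$ is the torus $(\mathbb Z/L\mathbb Z)^2$ with $L\ge3$ and $m=L^2$, and $\Pi$ is its adjacency matrix. The model is balanced, and all interactions equal $\theta\in[0,\theta_0]$. Here $\theta_0$ is a fixed number exceeding the critical value $\theta_c=\frac12\log(1+\sqrt2)$.

For integers $r,q\ge0$, let $\mathcal M_{r,q}$ consist of all matrices $W+P(R)$ such that $P$ is a polynomial of degree at most $q$ and $W_{jk}=0$ whenever $j$ and $k$ are more than $r$ edges apart. The matrix $W$ need not be symmetric or translation invariant. Put

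$$
\mathcal E_{r,q}=\inf_{0\le\theta\le\theta_0}\operatorname{eff}(\mathcal M_{r,q},R).
$$

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\theta_0$ and $q$, and $a\asymp b$ if also $b\lesssim a$.

THEOREM 1. *For the balanced torus model, $1\le r\le L$ and $q\ge1$,*

$$
\mathcal E_{0,0}\asymp\frac1m,\qquad
\mathcal E_{r,0}\asymp\frac{r^2}{m},\qquad
\mathcal E_{0,q}\asymp m^{-7/8},\qquad
\mathcal E_{r,q}\asymp\Big(\frac{r^2}{m}\Big)^{7/64}.
$$

The two-block hybrid already attains the order allowed by the much larger space $\mathcal M_{1,q}$.

COROLLARY 1. *In the same model, the infimum of $\operatorname{tr}(J_0^{-1})/\operatorname{tr}\{J(\mathcal H_\gamma)^{-1}\}$ over designs and $\theta\in[0,\theta_0]$ has exact order $m^{-1}$ for $\gamma=1$, $m^{-7/8}$ for $\gamma=0$, and $m^{-7/64}$ when $\gamma\in[0,1]$ is chosen optimally for each design and each $\theta$.*

These results rest on a description of the spectrum of $R$. With $\rho(z)=E(\sigma_0\sigma_z)$, the eigenvalues are

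$$
S(k)=\sum_z\rho(z)e^{\mathrm ik\cdot z},\qquad k\in(2\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2.
$$

For frequencies and lattice points, $|\cdot|$ denotes the maximum norm.

LEMMA 2. *Uniformly in $L\ge3$, $\theta\in[0,\theta_0]$ and $k\ne0$,*

$$
S(k)\asymp(|k|+|\theta-\theta_c|)^{-7/4}.
$$

*Moreover $S(k)\le S(0)\le m$, and $S(0)\asymp m$ when $\theta=\theta_0$.*

This scaling form is familiar in physics (Fisher, 1964). We need it at every nonzero frequency of a finite torus, and derive that version from published results.

Lemma 2 explains the exponent in Theorem 1. At $\theta_c$, scale $R^{1/2}MR^{1/2}$ to have largest eigenvalue one. At a frequency of size $t\le1/r$, the local weights can contribute order $(rt)^{1/4}$ and the covariance terms order $(Lt)^{-7/4}$. The former serve high frequencies and the latter low ones. At the intermediate frequency $t=r^{-1/8}L^{-7/8}$, both contributions equal $(r/L)^{7/32}$. The main step of the proof shows that cancellation between the two kinds of term cannot fill this gap.

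### 3·2. *A multiplicative hybrid*

The loss in Theorem 1 can be avoided by multiplying the two ingredients.

THEOREM 2. *For the balanced torus model, let*

$$
\mathcal M^*=\operatorname{span}\big[I,\;R,\;\{(4I-\Pi)R\}^7\big].
$$

*There is $c>0$, depending only on $\theta_0$, such that $\operatorname{eff}(\mathcal M^*,R)\ge c$ for all $L\ge3$ and $\theta\in[0,\theta_0]$.*

This extended score has three blocks. It uses a bounded number of multiplications by $\Pi$ and $R$, and requires neither the value of $\theta$ nor the inverse of an $m\times m$ matrix.

### 3·3. *General networks*

Now let $G$ be any connected graph. Let $\mathcal P_2$ be the class of all laws (1) on $G$, with arbitrary real parameters, and let $\mathcal P_3$ be its balanced subclass. For $d=2,3$, define a graph $G_d$ by joining two nodes if they are adjacent in $G$ or are linked in $G$ by $d$ internally disjoint paths. With $e_a$ the $a$th unit vector, put

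$$
\mathcal S_d=\operatorname{span}\{I,\;(e_a+e_b)(e_a+e_b)^{\rm T},\;(e_a-e_b)(e_a-e_b)^{\rm T}: ab\in G_d\}.
$$

THEOREM 3. *Let $\mathcal M$ be a fixed space of symmetric matrices containing $I$.*

(i) *For $d=2,3$, the infimum of $\operatorname{eff}(\mathcal M,R)$ over $\mathcal P_d$ is one if $\mathcal S_d\subseteq\mathcal M$, and is zero otherwise.*

(ii) *If the infimum of $\operatorname{eff}\{\mathcal M+\operatorname{span}(R),R\}$ over $\mathcal P_3$ is positive, then $\dim\mathcal M$ is at least the number of edges of $G_3$.*

On a ring, any positive guarantee over $\mathcal P_2$ thus takes $m(m+1)/2$ fixed symmetric basis matrices, whereas $2m$ give full efficiency for Gaussian responses. On a three-connected network the same number is needed even for balanced responses, and at least $m(m-1)/2$ are needed when the covariance matrix is also available. For $d=2$, the zero pattern behind the sufficiency in (i) is due to Loh & Wainwright (2013).

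## 4. EXAMPLE: A NETWORK OF 64 NODES

Large losses can occur with moderate edge interactions when degrees are high. Join two nonadjacent hubs $a$ and $b$ to each of 62 other nodes. Take the balanced model with conditional odds ratio $e^{4\theta}=4$ on every edge. Let $\mathcal M$ consist of the matrices $W+cR$, with $W$ supported on the diagonal and the edges. This space contains every hybrid based on the true network.

Since $\cosh2\theta=5/4$ and $\tanh2\theta=0.6$, the hubs disagree with probability $\delta=\{1+(5/4)^{62}\}^{-1}<10^{-6}$. The variables $(\sigma_a+\sigma_b)/2$, $(\sigma_a-\sigma_b)/2$ and $\sigma_j-0.3(\sigma_a+\sigma_b)$ $(j\ne a,b)$ are uncorrelated. Their variances are $1-\delta$, $\delta$ and $\nu=0.64+0.36\delta$, so

$$
u^{\rm T}R^{-1}u=\frac{(u_a+u_b)^2}{4(1-\delta)}+\frac{(u_a-u_b)^2}{4\delta}+\frac1\nu\sum_{j\ne a,b}\{u_j-0.3(u_a+u_b)\}^2.
$$

Suppose that $M=W+cR$ satisfies $\kappa^{-1}R^{-1}\preceq M\preceq R^{-1}$. Taking $u=e_j\pm e_k$ for two non-hubs gives $0.36(1-\delta)|c|=|M_{jk}|\le1/(2\nu)$, so $|c|<2.2$. For $u_\pm=e_a\pm e_b$ we then have

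$$
(\kappa\delta)^{-1}\le u_-^{\rm T}Mu_-=u_+^{\rm T}Mu_+-4cR_{ab}<36+8.8.
$$

By Lemma 1, there is a single normal covariate for which every extended score with basis in $\mathcal M$ has efficiency below $1.8\times10^{-4}$.

## 5. DISCUSSION

On the lattice, our results support the proposal of Zhou & Song (2016). The factor $m^{-7/64}$ halves only when $m$ is multiplied by about 565, and no additive enlargement of bounded range and degree improves this order. The upper bounds concern families of extended scores, not all estimators: a basis containing $R^{-1}$ is fully efficient.

The guarantees are proved only for a null effect and balanced responses, with $n\to\infty$ before $m$ grows, and their constants are not explicit. The seventh power in Theorem 2 is tied to the exponent $7/4$ in Lemma 2. We have not studied its behaviour when $R$ is estimated from few subjects.

## APPENDIX

The proof of Lemma 2 uses three published facts. Write $\tau=|\theta-\theta_c|$ and $\Lambda_\ell=\{z:|z|\le\ell\}$, and interpret $1/0$ as $\infty$.

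*Fact* A1 (Grimmett, 2006, Ch. 1–4). The balanced model with $\theta\ge0$ is obtained by drawing open edges from the random-cluster measure with edge parameter $1-e^{-2\theta}$ and cluster weight 2, and giving the clusters independent fair signs. Thus $\rho(z)=\operatorname{pr}(0\leftrightarrow z)$, where $\leftrightarrow$ denotes connection by open edges. The measure is positively associated, has the domain Markov property, and increases with $\theta$ and with the boundary condition. Given all other edges, an edge is closed with probability at least $e^{-2\theta}$.

*Fact* A2. There are $c_0,c>0$ such that the following hold for integers $1\le\ell\le c_0/\tau$. On $\mathbb Z^2$, $\operatorname{pr}(0\leftrightarrow\partial\Lambda_\ell)\asymp\ell^{-1/8}$. Under any boundary condition on $\{\ell\le|z|\le4\ell\}$, the annulus $\{2\ell\le|z|\le3\ell\}$ contains an open circuit around the origin with probability at least $c$, and the same holds for a dual circuit.

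At $\theta_c$ these estimates are in Duminil-Copin et al. (2011). They extend up to the correlation length by Duminil-Copin & Manolescu (2022, Theorems 1.3, 1.4 and 2.1), and that length has order $1/\tau$ (McCoy & Wu, 1973).

*Fact* A3 (Kaufman, 1949; Schultz et al., 1964; Iorgov & Lisovyy, 2011, § 2). Let $\theta>0$ and $\Omega_\pm=\{\omega\in(-\pi,\pi]:e^{\mathrm iL\omega}=\pm1\}$. Define $\epsilon(\omega)\ge0$ by

$$
\cosh\epsilon(\omega)=\sinh2\theta+1/\sinh2\theta-\cos\omega.
$$

The symmetric transfer matrix of a ring of $L$ sites and the rotation of the ring have a common orthonormal eigenbasis. Its elements are indexed by a sign and a subset $B\subseteq\Omega_\pm$. The transfer eigenvalue, up to a common factor, and the rotation eigenvalue are

$$
\exp\Big\{\frac12\sum_{\omega\in\Omega_\pm}\epsilon(\omega)-\sum_{\omega\in B}\epsilon(\omega)\Big\},\qquad \exp\Big(-\mathrm i\sum_{\omega\in B}\omega\Big).
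$$

For $\Omega_-$ the size of $B$ is even. For $\Omega_+$ it has a fixed parity depending on $\theta$, which we shall not need.

### *Proof of Lemma* 1

Put $Z=R^{-1/2}A^{-1/2}\dot\mu_i$ and $\zeta=R^{-1/2}A^{-1/2}(y_i-\mu_i)$. Given $Z$, the vector $\zeta$ has mean zero and covariance $I$. The oracle score is $Z^{\rm T}\zeta$, and the block for $M$ is $Z^{\rm T}B_M\zeta$, where $B_M=R^{1/2}MR^{1/2}$. Up to sign, the sensitivity of each block is its covariance with the oracle score. Hence $J_0-J(\mathcal M)$ is the residual covariance in the linear regression of the oracle score on the extended score.

Let $\Delta=\min_{M\in\mathcal M}\|B_M-I\|$, in operator norm. Using a minimizing $M$,

$$
J_0-J(\mathcal M)\preceq E\{Z^{\rm T}(B_M-I)(B_M-I)^{\rm T}Z\}\preceq\Delta^2J_0.
$$

For $p=1$, put $C=E(ZZ^{\rm T})/E(Z^{\rm T}Z)$. Then

$$
1-J(\mathcal M)/J_0=\min_{M\in\mathcal M}\operatorname{tr}\{C(B_M-I)(B_M-I)^{\rm T}\}.
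$$

Since $\dot\mu_i=Ax_i$, normal designs produce every positive-semidefinite $C$ of trace one. This set is compact and convex, and the trace is linear in $C$ and convex in $M$. By the minimax theorem (Sion, 1958), the supremum over $C$ is $\Delta^2$. The minimum is nonnegative and concave in $C$, so nonsingular $C$ give the same supremum.

Thus $\operatorname{eff}(\mathcal M,R)=1-\Delta^2$. Symmetrizing $M$ cannot increase $\|B_M-I\|$, and optimizing its scale gives $\Delta=(\kappa-1)/(\kappa+1)$. □

### *Proof of Lemma* 2

By continuity we may assume $\theta>0$. The inequalities $S(k)\le S(0)\le m$ follow from $0\le\rho\le1$.

*Step* 1: *connection probabilities.* Let $\varpi(\ell)$ be the probability of $0\leftrightarrow\partial\Lambda_\ell$ under the wired measure on $\Lambda_\ell$. It decreases in $\ell$ and dominates the corresponding probability on $\mathbb Z^2$. Condition on the outermost open circuit in the annulus of Fact A2, inside which the measure is wired. This gives

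$$
\operatorname{pr}(0\leftrightarrow\partial\Lambda_{2\ell})\gtrsim\varpi(3\ell)\qquad(1\le\ell\le c_0/\tau),
$$

both on $\mathbb Z^2$ and on any torus containing $\Lambda_{4\ell}$. Applied on $\mathbb Z^2$, it shows that $\varpi(\ell)\asymp\ell^{-1/8}$ for $1\le\ell\le c_0/\tau$.

Let $\rho_N$ be the correlation function of the $N\times L$ torus. If $(0,0)\leftrightarrow(j,0)$, each point is connected to the boundary of its own box, for two disjoint boxes of radius $\lfloor\min(j/3,c_0/\tau)\rfloor$. Wiring both boxes yields

$$
\rho_N(j,0)\lesssim(j^{-1}+\tau)^{1/4}\qquad\{1\le j\le\min(N,L)/2\}. \tag{A1}
$$

The bound is trivial when the radius is zero.

On the $L\times L$ torus, let $\mathcal C_0$ be the cluster of the origin. For a small constant $c_1$,

$$
\operatorname{pr}(z\in\mathcal C_0,\ \mathcal C_0\subseteq\Lambda_{12\ell})\gtrsim\ell^{-1/4}\qquad\{z\in\Lambda_\ell,\ 1\le\ell\le c_1\min(L,1/\tau)\}. \tag{A2}
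$$

To see this, require that $0$ and $z$ both connect to $\partial\Lambda_{3\ell}$ and that there be an open circuit between radii $2\ell$ and $3\ell$. By positive association this has probability $\gtrsim\ell^{-1/4}$. It implies $z\in\mathcal C_0$ and depends only on edges in $\Lambda_{3\ell}$. Given those edges, a dual circuit between radii $8\ell$ and $12\ell$ has probability at least $c$.

*Step* 2: *the lower bound.* By Fact A1,

$$
S(k)=m^{-1}E\sum_{\mathcal C}\Big|\sum_{z\in\mathcal C}e^{\mathrm ik\cdot z}\Big|^2,
$$

the outer sum being over clusters. Retaining clusters of diameter at most $24\ell$ and using translation invariance,

$$
S(k)\ge\sum_z\cos(k\cdot z)\operatorname{pr}(z\in\mathcal C_0,\ \operatorname{diam}\mathcal C_0\le24\ell).
$$

For $k\ne0$, take $\ell=\lfloor c_2/(|k|+\tau)\rfloor$ with $c_2=\min(c_1,1/48)$. Every cosine that contributes is at least $1/2$. If $\ell\ge1$, then (A2) gives $S(k)\gtrsim\ell^{7/4}$. If $\ell=0$, isolated nodes give $S(k)\ge e^{-8\theta_0}$. In both cases $S(k)\gtrsim(|k|+\tau)^{-7/4}$.

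*Step* 3: *a transverse difference bound.* We have

$$
\epsilon(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\{2\cosh\epsilon(\omega)-2\cos u\}\,du,
$$

and the integrand is symmetric in $\omega$ and $u$. Also $\prod_{\omega\in\Omega_\pm}(2\cosh t-2\cos\omega)=2\cosh(Lt)\mp2$. It follows that $\sum_{\Omega_+}\epsilon\le\sum_{\Omega_-}\epsilon$.

We may therefore normalize the transfer eigenvalues as $e^{-\alpha_a}$, with $\min_a\alpha_a=0$ and $\alpha_a\ge\sum_{\omega\in B_a}\epsilon(\omega)$, where $B_a$ is the subset indexing eigenvector $a$. Put $\psi_a=\sum_{\omega\in B_a}\omega$ and $Z_N=\sum_ae^{-N\alpha_a}\ge1$. The definition of $\epsilon$ gives $\epsilon(\omega)\gtrsim|\omega|+\tau$. Hence

$$
\alpha_a+\alpha_b\gtrsim|\psi_a-\psi_b|+\tau\quad(\psi_a\ne\psi_b),\qquad
Z_N\le\sum_\pm\prod_{\omega\in\Omega_\pm}\{1+e^{-N\epsilon(\omega)}\}\lesssim1\quad(N\ge L/4). \tag{A3}
$$

Let $s_{ab}$ be the matrix elements of multiplication by one fixed spin of the ring. The trace formula for correlations reads

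$$
\rho_N(j,h)=Z_N^{-1}\sum_{a,b}|s_{ab}|^2e^{\mathrm ih(\psi_a-\psi_b)}e^{-j\alpha_a-(N-j)\alpha_b}\qquad(0\le j\le N). \tag{A4}
$$

We claim that, for some $c>0$ and all integers $0\le j\le L/2$ and $h\ge1$,

$$
0\le\rho(j,0)-\rho(j,h)\lesssim(1+j)^{-1/4}e^{-c\tau j}\min\{1,h^2/(1+j)^2\}. \tag{A5}
$$

By (A4), the difference equals

$$
Z_L^{-1}\sum_{a,b}|s_{ab}|^2[1-\cos\{h(\psi_a-\psi_b)\}]e^{-j\alpha_a-(L-j)\alpha_b}\ge0.
$$

The upper bound is trivial for $j<6$. Otherwise put $j'=\lfloor j/2\rfloor$, $j''=\lfloor(L-j)/2\rfloor$ and $N=j'+j''\ge\max(2j',L/4)$. Then

$$
j\alpha_a+(L-j)\alpha_b\ge j'\alpha_a+j''\alpha_b+j(\alpha_a+\alpha_b)/2.
$$

By (A3), for a sufficiently small $c>0$,

$$
[1-\cos\{h(\psi_a-\psi_b)\}]e^{-j(\alpha_a+\alpha_b)/2}\lesssim e^{-2c\tau j}\min(1,h^2/j^2).
$$

The remaining sum is $Z_L^{-1}Z_N\rho_N(j',0)\lesssim j^{-1/4}(1+\tau j)^{1/4}$, by (A1) and (A3). This proves (A5).

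*Step* 4: *the bound* $S(k)\lesssim|k|^{-7/4}$. We first use the usual spectral argument for monotonicity; compare Aizenman & Duminil-Copin (2021, § 5). By (A4) and the symmetry $j\mapsto L-j$, the partial transform $\sum_h\rho(j,h)e^{\mathrm ik_2h}$ is a nonnegative combination of the functions $\lambda^j+\lambda^{L-j}$ with $0<\lambda\le1$. The transform of such a function at $k_1$ is

$$
(1-\lambda^L)(1-\lambda^2)/(1+\lambda^2-2\lambda\cos k_1)
$$

when $\lambda<1$, and is supported at zero when $\lambda=1$. Thus $S$ is nonincreasing in $|k_1|$, and by symmetry in $|k_2|$. In particular $S(k)\le S(0,t)$, where $t=|k|$.

Take $h=\lfloor\pi/t\rfloor$. At least $tL/(4\pi)$ grid frequencies $u$ lie in $[t/2,t]$, and each has $hu\in[\pi/4,\pi]$. By monotonicity and (A5),

$$
tS(0,t)\lesssim L^{-1}\sum_uS(0,u)(1-\cos hu)=\sum_{j\bmod L}\{\rho(j,0)-\rho(j,h)\}\lesssim h^{3/4}.
$$

Hence $S(k)\lesssim|k|^{-7/4}$.

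*Step* 5: *the remaining bounds.* Let $z^*=(\lfloor L/2\rfloor,\lfloor L/2\rfloor)$. For $0\le z_2\le z_1\le L/2$, pass from $z$ to $(z_1,\lfloor L/2\rfloor)$ and then to $z^*$. Applying (A5) to each move, and using symmetry for other $z$, gives

$$
|\rho(z)-\rho(z^*)|\lesssim(1+|z|)^{-1/4}e^{-c\tau|z|}. \tag{A6}
$$

For $k\ne0$ it follows that $S(k)\le\sum_z|\rho(z)-\rho(z^*)|\lesssim\tau^{-7/4}$. With Step 4, this proves the upper bound on $S(k)$.

Finally let $\theta=\theta_0$. Monotonicity in $\theta$ and (A2) at $\theta_c$ give $\rho(j,0)\gtrsim j^{-1/4}$ for $1\le j\le c_1L$. Choosing a sufficiently large fixed $j$ in (A6) shows that $\rho(z^*)\gtrsim1$ for large $L$. Summing (A6) gives $S(0)\ge m\rho(z^*)-C$. Since $S(0)\ge1$ for every $L$, we obtain $S(0)\gtrsim m$. □

### *Proof of Theorem* 1: *upper bounds*

By Lemma 1 it suffices to bound $1/\kappa$. Choose a symmetric $M=W+P(R)\in\mathcal M_{r,q}$ with $\kappa^{-1}I\preceq R^{1/2}MR^{1/2}\preceq I$, and absorb $P(0)I$ into $W$. Translations commute with $R$, so averaging over them preserves these inequalities. We may thus assume that $W$ is translation invariant. Its eigenvalue at $(t,0)$ is a cosine polynomial $w(t)$ of degree at most $r$. With $s(t)=S(t,0)$,

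$$
\kappa^{-1}\le f(t)=s(t)[w(t)+P\{s(t)\}]\le1,\qquad P(0)=0, \tag{A7}
$$

at every grid frequency $t$. We may assume that $\max(r,1)/L$ is smaller than any prescribed constant, since otherwise the asserted bounds are trivial.

*Step* 1: *a local bound for cosine polynomials.* Let $r\ge1$. Suppose that $|w(t)|\le H(1+r|t|)^2$ at all grid points with $|t|\ge1/(8r)$. We claim that

$$
|w(t)|\lesssim H,\qquad|w(t)-w(0)|\lesssim Hr^2t^2\qquad(|t|\le1/r). \tag{A8}
$$

The kernel $K_r(t)=|r^{-1}\sum_{j=1}^re^{\mathrm ijt}|^2$ satisfies $1-r^2t^2/2\le K_r(t)\le\min\{1,\pi^2/(rt)^2\}$ on $[-\pi,\pi]$. Hence $u=wK_r$ is a cosine polynomial of degree at most $2r$, with $|u|\lesssim H$ at the stated grid points. When $L\ge16\pi r$, every point of the circle is within $1/(4r)$ of one of them.

Bernstein's inequality $\|u'\|_\infty\le2r\|u\|_\infty$ now gives $\|u\|_\infty\le CH+\|u\|_\infty/2$. Thus $\|u\|_\infty\lesssim H$ and $\|u''\|_\infty\lesssim Hr^2$. Since $u'(0)=0$, division by $K_r$ proves (A8).

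*Step* 2: *the case* $q=0$. Take $\theta=\theta_0$. Then $s(t)\asymp1$ for $t\ne0$ and $s(0)\asymp m$. By (A7), $|w|\lesssim1$ on the grid and $w(0)\lesssim1/m$. If $r=0$, then $w$ is constant and $f(2\pi/L)\lesssim1/m$. If $r\ge1$, then (A8) gives $f(2\pi/L)\lesssim r^2/m$.

*Step* 3: *interpolation.* From now on take $\theta=\theta_c$ and write $\nu=7/4$, so that $s(t)\asymp|t|^{-\nu}$ for $t\ne0$. There is a constant $D$ such that every polynomial $Q(z)=\sum_{j=0}^{q+1}Q_jz^j$ satisfies

$$
\sum_j|Q_j|t_0^{-j\nu}\lesssim\max_{t_0\le t\le Dt_0}|Q\{s(t)\}|\qquad(2\pi/L\le t_0\le\pi/D), \tag{A9}
$$

where the maximum is over grid points. Indeed, take a grid point $t'\in[t_0,2t_0]$ and a sufficiently large fixed integer $B$. The numbers $t_0^\nu s(B^lt')$ $(l=0,\ldots,q+1)$ are uniformly bounded and uniformly separated. Lagrange interpolation gives (A9) with $D=2B^{q+1}$.

If $r=0$, then $f=Q(s)$ with $Q(0)=0$. Taking $t_0=2\pi/L$ in (A9) gives $|Q_j|\lesssim L^{-j\nu}$. At a grid point in $[\pi/2,\pi]$ we obtain $f\lesssim L^{-\nu}=m^{-7/8}$.

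*Step* 4: *excluding cancellation.* Let $r,q\ge1$, write $P(z)=\sum_{j=1}^qP_jz^j$, and put

$$
H=r^{-\nu}+\sum_{j=1}^q|P_j|r^{j\nu}.
$$

At grid points with $|t|\ge1/(8r)$ we have $s(t)\lesssim r^\nu$. There (A7) gives

$$
|w(t)|\le1/s(t)+|P\{s(t)\}|\lesssim|t|^\nu+H\lesssim H(1+r|t|)^2.
$$

So (A8) holds. Using (A7) again, $|P\{s(t)\}|\lesssim H$ at grid points in $(0,1/r]$.

Apply (A9) to $P$ with $t_0=b/r$, where $b\le1/D$. Since $P$ has no constant term,

$$
b^{-\nu}(H-r^{-\nu})\le\sum_{j=1}^q|P_j|t_0^{-j\nu}\le CH,
$$

with $C$ independent of $b$. Fix $b$ so small that $Cb^\nu\le1/2$. The requirement $t_0\ge2\pi/L$ holds because $r/L$ is small. We conclude that $H\le2r^{-\nu}$, and (A8) becomes

$$
s(t)|w(t)-w(0)|\lesssim(rt)^{1/4}\qquad(0<t\le1/r). \tag{A10}
$$

*Step* 5: *the intermediate frequency.* Put $Q(z)=z\{w(0)+P(z)\}$. By (A7) and (A10), $|Q\{s(t)\}|\lesssim1$ at grid points in $(0,1/r]$. Applying (A9) with $t_0=2\pi/L$ gives $|Q_j|\lesssim L^{-j\nu}$. Since $Q(0)=0$, at these grid points

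$$
f(t)\lesssim(Lt)^{-7/4}+(rt)^{1/4}.
$$

Choose a grid point within a factor two of $r^{-1/8}L^{-7/8}$. It lies in $(0,1/r]$ because $r/L$ is small, and it gives $1/\kappa\lesssim(r/L)^{7/32}=(r^2/m)^{7/64}$. □

### *Proof of Theorem* 1: *lower bounds*

Fix $\theta\in[0,\theta_0]$. We construct translation-invariant matrices $M$ by specifying the eigenvalues $f(k)$ of $R^{1/2}MR^{1/2}$. In every case $f\lesssim1$, so Lemma 1 gives efficiency $\gtrsim\min_kf(k)$.

Put $t_*=\tau+1/L$ and $S_*=\max_{k\ne0}S(k)$. By Lemma 2, $S(k)\asymp(|k|+t_*)^{-7/4}$ for $k\ne0$, and $S_*\asymp t_*^{-7/4}$. For $r=q=0$, take $f=S/S(0)\gtrsim1/m$.

For $r=0$ and $q\ge1$, take

$$
f_0=\frac S{S(0)}+\Big\{1-\frac S{S(0)}\Big\}\frac S{S_*},
$$

which corresponds to a linear combination of $I$ and $R$. We have $f_0(0)=1$ and $S/S_*\le f_0\le1$ elsewhere. Thus

$$
f_0(k)\gtrsim1\quad(|k|\le t_*),\qquad f_0(k)\gtrsim(L|k|)^{-7/4}\quad(k\ne0). \tag{A11}
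$$

In particular $f_0\gtrsim m^{-7/8}$.

For $r\ge1$, consider the matrix of range $r$ with eigenvalues

$$
w_r(k)=\sum_{j=1}^rj^{-11/4}(2-\cos jk_1-\cos jk_2)\asymp|k|^{7/4}\min(1,r|k|)^{1/4}.
$$

The upper estimate uses $1-\cos u\le\min(2,u^2/2)$. The lower estimate retains the terms with $j\le\pi/|k|$.

If $q\ge1$, take $f=f_0+Sw_r\lesssim1$. For $|k|\le t_*$, (A11) gives $f\gtrsim1$. For $|k|>t_*$,

$$
f(k)\gtrsim(L|k|)^{-7/4}+\min(1,r|k|)^{1/4}\gtrsim(r/L)^{7/32},
$$

where we used $a+b\ge a^{1/8}b^{7/8}$ when $r|k|\le1$.

If $q=0$, put $v_r(k)=2-K_{r+1}(k_1)-K_{r+1}(k_2)\asymp\min(1,r^2|k|^2)$, which also has range $r$. Take

$$
f=S\{1/S(0)+w_r+t_*^{7/4}v_r\}\lesssim1.
$$

Then $f(0)=1$, and $f(k)\gtrsim\min(1,r^2|k|^2)\gtrsim r^2/m$ for $k\ne0$. □

### *Proof of Corollary* 1

The upper bounds follow from Theorem 1 and the designs with $p=1$ in Lemma 1, because $\mathcal H_1\subseteq\mathcal M_{1,0}$, $\mathcal H_0\subseteq\mathcal M_{0,1}$ and every $\mathcal H_\gamma\subseteq\mathcal M_{1,1}$.

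For the lower bounds, $w_1=2v_1$ is the spectrum of $2I-\Pi/2$. The matrices constructed for $(r,q)=(1,0)$ and $(0,1)$ therefore lie in $\mathcal H_1$ and $\mathcal H_0$. The matrix for $(1,1)$ is

$$
\Big\{2+\frac1{S(0)}+\frac1{S_*}\Big\}I-\frac\Pi2-\frac R{S(0)S_*}.
$$

Its coefficients on $\Pi$ and $R$ have the same sign, so it lies in $\mathcal H_\gamma$ for some $\gamma\in(0,1)$. Finally, $J\succeq cJ_0$ implies $\operatorname{tr}(J^{-1})\le c^{-1}\operatorname{tr}(J_0^{-1})$, and optimizing $\gamma$ can only reduce the former trace. □

### *Proof of Theorem* 2

The eigenvalues $f=f_0+S(w_1S)^7$ correspond to a matrix in $\mathcal M^*$, and $f(0)=1$. Since $w_1\asymp|k|^2$, for $k\ne0$ we have

$$
S(w_1S)^7\asymp\{|k|/(|k|+t_*)\}^{14}.
$$

This is bounded, and is bounded away from zero when $|k|>t_*$. Together with (A11), it gives $f\asymp1$. Lemma 1 completes the proof. □

### *Proof of Theorem* 3

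In this proof constants may depend on $G$.

*Step* 1: *sufficiency.* Suppose that $ab\notin G_d$. By Menger's theorem, a set $T$ of at most $d-1$ nodes separates the remaining nodes into two conditionally independent groups, one containing $a$ and the other $b$. The function $E(\sigma\mid\sigma_T)$ is affine. This is automatic when $|T|=1$. In a balanced model with $|T|=2$ it holds because every odd function of two signs is linear.

The linear residuals of the two groups on $\sigma_T$ are therefore uncorrelated, and block inversion gives $(R^{-1})_{ab}=0$. Using the diagonal entries of $R^{-1}R=I$,

$$
R^{-1}=I+\sum_{ab\in G_d}(R^{-1})_{ab}\{e_ae_b^{\rm T}+e_be_a^{\rm T}-R_{ab}(e_ae_a^{\rm T}+e_be_b^{\rm T})\}\in\mathcal S_d.
$$

Thus $\mathcal S_d\subseteq\mathcal M$ gives efficiency one.

*Step* 2: *isolating a pair.* For $ab\in G_d$, put $v=(e_a-e_b)/\sqrt2$. We construct laws in $\mathcal P_d$, indexed by $\theta\to\infty$, for which

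$$
v^{\rm T}Rv=o\Big(\min_{u\perp v,\ \|u\|=1}u^{\rm T}Ru\Big). \tag{A12}
$$

The minimum is at most the second smallest eigenvalue of $R$. Hence (A12) makes the smallest eigenvalue negligible relative to the others and forces its eigenvector to approach $\pm v$. That is,

$$
R^{-1}/\|R^{-1}\|\to vv^{\rm T}. \tag{A13}
$$

Write $\eta=e^{-2\theta}$. Parameters not specified below are zero.

Suppose first that $ab\in G_3$. If $a$ and $b$ are adjacent in $G$, give their edge interaction $3\theta$. Otherwise give interaction $\theta$ to the edges of three internally disjoint paths between them. Attach all remaining nodes by a forest rooted at the nodes already used, with interaction $\theta$ on its edges. Then $R\to11^{\rm T}$ and $v^{\rm T}Rv=2\operatorname{pr}(\sigma_a\ne\sigma_b)\lesssim\eta^3$.

For each $j\ne a,b$, consider the configuration that is negative exactly on $j$ and its descendants in the forest. It has probability $\gtrsim\eta^2$. These configurations and the all-positive configuration form a basis of $v^\perp$. Hence $u^{\rm T}Ru=E(u^{\rm T}\sigma)^2\gtrsim\eta^2\|u\|^2$ on $v^\perp$, proving (A12).

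It remains to treat $d=2$ and nonadjacent nodes joined by two internally disjoint paths. Give interaction $\theta$ to the resulting cycle and set $h_a=h_b=\theta$. Nodes off the cycle are independent of all others. On the cycle, the all-positive configuration has probability $1-O(\eta^2)$. The all-negative configuration has probability $\asymp\eta^2$, as does each configuration with a single negative node other than $a$ or $b$. Their differences from the all-positive configuration span $v^\perp$ in the cycle coordinates, so $\operatorname{var}(u^{\rm T}\sigma)\gtrsim\eta^2\|u\|^2$ there.

On the other hand, $\operatorname{pr}(\sigma_a\ne\sigma_b)\lesssim\eta^3$. All variances on the cycle have order $\eta^2$, and those at $a$ and $b$ are equal by symmetry. Standardizing proves (A12).

For any sign vector $s$, replacing each $\sigma_j$ by $s_j\sigma_j$ preserves $\mathcal P_d$. It replaces $v$ by $v_s=(s_ae_a-s_be_b)/\sqrt2$ and $11^{\rm T}$ by $ss^{\rm T}$.

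*Step* 3: *necessity in* (i). If the infimum is positive, Lemma 1 gives $c>0$ and, for each law, a matrix $M\in\mathcal M$ with $cR^{-1}\preceq M\preceq R^{-1}$. By (A13), every limit point of $M/\|R^{-1}\|$ along the laws of Step 2 is a positive multiple of $v_sv_s^{\rm T}$. Since $\mathcal M$ is closed, it contains all these matrices, and so contains $\mathcal S_d$.

*Step* 4: *proof of* (ii). Suppose first that $ss^{\rm T}\in\mathcal M$ for every sign vector $s$. Averaging $s_as_b\,ss^{\rm T}$ over $s$ shows that $\mathcal M$ contains every $e_ae_b^{\rm T}+e_be_a^{\rm T}$ with $a\ne b$, and the claim follows.

Otherwise fix $s$ with $ss^{\rm T}\notin\mathcal M$, and use the balanced laws of Step 2 for an edge $ab\in G_3$. As in Step 3, there are $M_\theta\in\mathcal M$ and scalars $c_\theta$ such that a subsequence of $M_\theta+c_\theta R$ converges to a positive multiple of $v_sv_s^{\rm T}$. Since $R\to ss^{\rm T}$, its distance from $\mathcal M$ stays bounded away from zero, so $c_\theta$ is bounded along the subsequence. Hence $v_sv_s^{\rm T}\in\mathcal M+\operatorname{span}(ss^{\rm T})$.

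These matrices, one for each edge of $G_3$, together with $I$ are linearly independent. Comparing dimensions proves (ii). □
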